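\documentclass[final,onefignum,onetabnum]{siamart190516}
\usepackage{amsfonts}
\usepackage{amsopn}
\usepackage{float}

\newsiamremark{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\linearspace}{span}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\headers{The Inverse Bound for Non-Euclidean QR}{The Inverse Bound for Non-Euclidean QR}
\title{A Short Proof of the Inverse Bound for QR Factorization in Non-Euclidean Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Atcheson defined a factorization $\mathbf{A}=\mathbf{QR}$ of a nonsingular real
  $m\times m$ matrix for any norm on $\mathbb{R}^m$, and proved that in exact arithmetic
  $\norm{\mathbf{Q}^{-1}}$ is bounded independently of $\mathbf{A}$. I prove this theorem
  in a few lines from one observation: deleting the last term of a linear combination of
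  the columns of $\mathbf{Q}$ at most doubles its norm. The proof gives
  $\norm{\mathbf{Q}^{-1}}_1\leq 2^m-1$ for the $l^1$ factorization and
  $\norm{\mathbf{Q}^{-1}}_\infty\leq 2^{m-1}$ for the $l^\infty$ factorization.
  Explicit examples show that both constants are best possible.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Gram--Schmidt process computes a QR factorization by subtracting from each column of
$\mathbf{A}$ its best approximation from the span of the earlier columns and normalizing
what is left. This description makes sense in every norm, and Atcheson \cite{atcheson2021}
used it to define a QR factorization for norms such as $l^1$ and $l^\infty$. The factor
$\mathbf{Q}$ need not be orthogonal. The main theorem of that paper
\cite[Theorem 2.5]{atcheson2021} says that $\norm{\mathbf{Q}^{-1}}$ is nevertheless
bounded by a constant depending only on the dimension and the norm. The bound had been
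conjectured, for a pivoted version of the algorithm, in \cite{atcheson2019}.

Atcheson's proof is the only earlier proof of this statement that I know. It combines an
optimality lemma with a lemma on geometrically decaying coefficients. It selects a
threshold index depending on $\mathbf{x}$, splits $\mathbf{Qx}$ there, compares the two
parts by summing a geometric series, and ends with norm equivalence. The proof of theorem
\ref{thm:inverse} below keeps only the optimality inequality, which I derive in one line.
The rest is the triangle inequality. The constants also improve, and theorem
\ref{thm:sharp} shows that they are exact for the $l^1$ and $l^\infty$ norms.

The step that replaces the splitting is classical: a best approximation to $y$ from a
subspace has norm at most $2\norm{y}$ (see \cite{muga} for refinements). Repeated doubling
is also familiar from the growth bound for Gaussian elimination \cite{higham}, the
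Lebesgue constant of empirical interpolation \cite{barrault}, and the projections of
Dereventsov and Webster \cite{dereventsov}. In related work DeVore, Petrova and
Wojtaszczyk \cite[section 4]{devore} encode successive distances in a triangular matrix by
means of Hahn--Banach functionals. Bounding the inverse of such a matrix is another route
to the theorem, but the proof here needs neither the functionals nor the matrix.

\section{Main results}
\label{sec:main}

I begin with the algorithm and the immediate forward bound, both from
\cite{atcheson2021}. The inverse bound and the condition number bound follow. All
arithmetic and all minimizations are exact.

\begin{definition}
  For a norm $\norm{\cdot}$ on $\mathbb{R}^m$ and a subspace $V$, put
  \begin{displaymath}
    \dist(y,V)=\min_{p\in V}\norm{y-p}.
  \end{displaymath}
  Matrices carry the induced norm, and
  $\kappa(\mathbf{Q})=\norm{\mathbf{Q}}\norm{\mathbf{Q}^{-1}}$. The $k$th columns of
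  $\mathbf{A}$, $\mathbf{Q}$ and the identity matrix are $A_k$, $Q_k$ and $e_k$.
\end{definition}

\begin{algorithm}[H]
\caption{Atcheson's generalized QR factorization}
\label{alg:genqr}
  The input is a full-rank $\mathbf{A}\in\mathbb{R}^{m\times m}$ and a norm
  $\norm{\cdot}$ on $\mathbb{R}^m$. For $k=1,\ldots,m$ let
  $V_{k-1}=\linearspace(Q_1,\ldots,Q_{k-1})$, with $V_0=\{0\}$. Choose any
  $p_k\in V_{k-1}$ nearest to $A_k$ and set
  \begin{displaymath}
    \gamma_k=\norm{A_k-p_k}=\dist(A_k,V_{k-1}),
    \qquad
    Q_k=\frac{A_k-p_k}{\gamma_k}.
  \end{displaymath}
  Column $k$ of $\mathbf{R}$ lists the coefficients of $p_k$ with respect to
  $Q_1,\ldots,Q_{k-1}$, then $\gamma_k$, then zeros.
\end{algorithm}

The indexing follows the Python listing in \cite{atcheson2021}. By induction $V_{k-1}$ is
the span of $A_1,\ldots,A_{k-1}$, so $\gamma_k>0$ and $\norm{Q_k}=1$. The identities
$A_k=p_k+\gamma_kQ_k$ say that $\mathbf{A}=\mathbf{QR}$. Since the columns of
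$\mathbf{Q}$ are unit vectors, we have the forward bound
\begin{equation}\label{eq:forward}
  \norm{\mathbf{Qx}}\leq\norm{\mathbf{x}}_1\leq C_1\norm{\mathbf{x}},
  \qquad C_1=\max_{\norm{y}=1}\norm{y}_1 .
\end{equation}
The main theorem is the bound in the opposite direction.

\begin{theorem}[Inverse bound]\label{thm:inverse}
  Let $\norm{\cdot}$ be any norm on $\mathbb{R}^m$, let
  $\mathbf{A}\in\mathbb{R}^{m\times m}$ have full rank, and let $\mathbf{Q}$ be any output
  of algorithm \ref{alg:genqr}. Then every $\mathbf{x}\in\mathbb{R}^m$ satisfies
  \begin{equation}\label{eq:coordinates}
    |x_k|\leq 2^{m-k}\norm{\mathbf{Qx}}\qquad(k=1,\ldots,m).
  \end{equation}
  Consequently $C_2\norm{\mathbf{x}}\leq\norm{\mathbf{Qx}}$, where
  $C_2=\left(\sum_{k=1}^m2^{m-k}\norm{e_k}\right)^{-1}>0$ does not depend on $\mathbf{A}$.
\end{theorem}

\begin{proof}
  Put $s_k=x_1Q_1+\cdots+x_kQ_k$, so that $s_0=0$ and $s_m=\mathbf{Qx}$. The vector $s_k$
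  differs from $(x_k/\gamma_k)A_k$ by an element of the subspace $V_{k-1}$. Hence
  \begin{equation}\label{eq:last}
    \norm{s_k}\geq\dist(s_k,V_{k-1})=\frac{|x_k|}{\gamma_k}\dist(A_k,V_{k-1})=|x_k|.
  \end{equation}
  As $s_{k-1}=s_k-x_kQ_k$ and $\norm{Q_k}=1$, it follows that
  \begin{equation}\label{eq:double}
    \norm{s_{k-1}}\leq\norm{s_k}+|x_k|\leq2\norm{s_k}.
  \end{equation}
  Thus $|x_k|\leq\norm{s_k}\leq2^{m-k}\norm{s_m}$, which is \eqref{eq:coordinates}.
  Substituting this into $\norm{\mathbf{x}}\leq\sum_k|x_k|\norm{e_k}$ gives the last claim.
\end{proof}

\begin{corollary}[Condition number]\label{cor:condition}
  Under the hypotheses of theorem \ref{thm:inverse}, $\kappa(\mathbf{Q})\leq C_1/C_2$.
  If the algorithm is run in the $l^1$ norm, then
  \begin{displaymath}
    \kappa_1(\mathbf{Q})=\norm{\mathbf{Q}^{-1}}_1\leq2^m-1 .
  \end{displaymath}
  If it is run in the $l^\infty$ norm, then
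  \begin{displaymath}
    \norm{\mathbf{Q}^{-1}}_\infty\leq2^{m-1},
    \qquad \kappa_\infty(\mathbf{Q})\leq m\,2^{m-1}.
  \end{displaymath}
\end{corollary}

\begin{proof}
  The first claim combines \eqref{eq:forward} with theorem \ref{thm:inverse}. For the
  others, take the sum or the maximum of \eqref{eq:coordinates} over $k$. Unit columns
  give $\norm{\mathbf{Q}}_1=1$ in the first case and $\norm{\mathbf{Q}}_\infty\leq m$ in
  the second.
\end{proof}

\begin{remark}
  Inequality \eqref{eq:last} is the optimality property of
  \cite[Lemma 2.6]{atcheson2021}. Its derivation shows that $s_{k-1}$ is a best
  approximation to $s_k$ from $V_{k-1}$, so \eqref{eq:double} is an instance of the
  classical bound recalled in section \ref{sec:introduction}. The argument in
  \cite{atcheson2021} yields \eqref{eq:coordinates} with $2^m$ in place of $2^{m-k}$.
\end{remark}

\subsection{Rectangular and rank-deficient matrices}
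\label{sec:lowrank}

For a matrix with $m$ rows and rank $n\geq1$, the extension in
\cite[section 2.1]{atcheson2021} skips each column whose residual is zero and returns
$\mathbf{Q}\in\mathbb{R}^{m\times n}$. If $A_k$ denotes the $k$th retained column, then
\eqref{eq:last} and \eqref{eq:double} hold as written for $k\leq n$. Therefore
$|x_k|\leq2^{n-k}\norm{\mathbf{Qx}}$, and
\begin{displaymath}
  \norm{\mathbf{Qx}}\leq\norm{\mathbf{x}}_1\leq(2^n-1)\norm{\mathbf{Qx}}
  \qquad(\mathbf{x}\in\mathbb{R}^n).
\end{displaymath}
These constants depend only on the rank.

\subsection{Column pivoting}
\label{sec:pivot}

The factor $\mathbf{Q}$ of the rank-revealing algorithm in \cite{atcheson2019} is an
output of the unpivoted algorithm for a column permutation of $\mathbf{A}$. The bounds
above therefore apply to it as well.

\section{Examples}
\label{sec:examples}

The experiments on random matrices in \cite[section 3.1]{atcheson2021} show roughly linear
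growth in $m$ for the $l^1$ and $l^\infty$ norms, so one might suspect that doubling at
every step is wasteful. The following examples show that in the worst case it loses
nothing. They play no part in the proof of theorem \ref{thm:inverse}. Nearest points in
these norms need not be unique, so I also check that no rule for breaking ties can improve
the constants.

\begin{theorem}[Sharpness]\label{thm:sharp}
  For every $m\geq1$, each of the $l^1$ and $l^\infty$ bounds displayed in corollary
  \ref{cor:condition} is attained for some full-rank $\mathbf{A}$ and some choice of
  nearest points. Each is also approached arbitrarily closely by full-rank inputs for
  which all the nearest points are unique.
\end{theorem}

\begin{proof}
  In both examples $\mathbf{A}$ has unit columns, and $0$ is a nearest point to each
  column in the span of the earlier ones. Choosing every $p_k=0$ then gives
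  $\mathbf{Q}=\mathbf{A}$.

  \emph{The $l^1$ norm.} For $1/2\leq r<1$ define $v\in\mathbb{R}^m$ by
  $v_i=(1-r)r^{i-1}$ for $i<m$ and $v_m=r^{m-1}$. Then $\sum_{i>j}v_i=r^j$ for
  $0\leq j<m$. The matrix
  \begin{displaymath}
    \mathbf{A}=(v,e_1,\ldots,e_{m-1})
  \end{displaymath}
  has full rank and unit columns. Let $1\leq j<m$, and let $w$ be $tv$ plus a linear
  combination of $e_1,\ldots,e_{j-1}$. Then
  \begin{align*}
    \norm{e_j-w}_1&=\sum_{i<j}|w_i|+|1-tv_j|+|t|\,r^j\\
                  &\geq1+\sum_{i<j}|w_i|+|t|\,(2r-1)\,r^{j-1}.
  \end{align*}
  So $w=0$ is a nearest point, and it is the only one if $r>1/2$. The vector
  $\mathbf{x}=(1,-v_1,\ldots,-v_{m-1})^T$ has $\norm{\mathbf{x}}_1=2-r^{m-1}$ and
  $\mathbf{Ax}=r^{m-1}e_m$. Hence $\norm{\mathbf{A}^{-1}}_1\geq2r^{1-m}-1$. The right side
  equals $2^m-1$ at $r=1/2$ and tends to this value as $r$ decreases to $1/2$.

  \emph{The $l^\infty$ norm.} For $0\leq\varepsilon<1$ let $\mathbf{A}$ have entries $-1$
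  above the diagonal, $1$ on it and $\varepsilon$ below it. Its columns are unit vectors
  and $\norm{\mathbf{A}}_\infty=m$.

  For $\varepsilon=0$ this is a standard ill-conditioned triangular matrix
  \cite[chapter 8]{higham}. Every combination $w$ of $A_1,\ldots,A_{k-1}$ has $w_k=0$, so
  $\norm{A_k-w}_\infty\geq1$ and $0$ is a nearest point. The matrix maps
  $(2^{m-1},\ldots,2,1)^T$ to $(1,\ldots,1)^T$, so both $l^\infty$ bounds are attained.

  For $\varepsilon>0$ suppose that $w=\sum_{j<k}c_jA_j$ satisfies
  $\norm{A_k+w}_\infty\leq1$. Then $w_k\leq0$, and $w_i\geq0$ for $i<k$, so
  \begin{displaymath}
    0\leq w_i-w_k=(1-\varepsilon)c_i-(1+\varepsilon)\sum_{i<j<k}c_j\qquad(i<k).
  \end{displaymath}
  Downward induction on $i$ gives $c_i\geq0$ for all $i<k$. Since
  $\varepsilon\sum_{j<k}c_j=w_k\leq0$, every $c_j$ vanishes. Thus $0$ is the unique
  nearest point to $A_k$. It lies at distance $1$, so $\mathbf{A}$ has full rank. Letting
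  $\varepsilon$ decrease to $0$ and using continuity of the matrix inverse finishes the
  proof.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

In every norm, the inverse bound for Atcheson's factorization follows from the fact that
deleting the last term of $x_1Q_1+\cdots+x_kQ_k$ at most doubles its norm. For the $l^1$
and $l^\infty$ norms this gives the exact worst-case condition numbers $2^m-1$ and
$m\,2^{m-1}$. The much slower growth observed in \cite{atcheson2021} therefore cannot hold
for all inputs, and the results here do not explain it for random ones.

\end{document}
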